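# Incremental Conditioning of Lower Probabilities by Merging and Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chrisman showed that strong conditioning, Dempster conditioning and two scalars can be updated incrementally, and that together they bound the conditional lower probability of every event in a finite frame. The bounds apply whenever the evidence has positive upper probability, and they are exact when the prior is 2-monotone. This paper gives a self-contained proof of the full result, including evidence of lower probability zero. Chrisman's four items amount to the prior itself, with the situations excluded by the evidence merged into one block. An update merges more situations into that block. A query merges the frame down to at most three blocks, where the extremal distribution can be read off. For a 2-monotone prior, one inequality shows that the blocks can be split again. The proof needs no ordering of the frame, no telescoping sums and no outside theorem.

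## 1. Introduction

A Bayesian reasoner may discard the prior after each observation and continue from the posterior. A reasoner who keeps only lower and upper probabilities cannot safely do so. Updating the bounds twice can give a different answer from updating them once with all of the evidence ([1], [5], [9]).

Chrisman [1] removed this difficulty by storing the results of two other conditioning rules, together with the lower and upper probability of the evidence. His main theorem ([1, Section 4, Theorem 2]) recovers conditional bounds from these four items, exactly so for a 2-monotone prior. The underlying one-step formula is older ([3], [15], [17], [5], [2]), and the updating of 2-monotone models is studied further in [10].

The difficult part of the theorem is exactness. It requires a distribution that attains the lower probability of one set and the upper probability of a disjoint set. Chrisman cites this fact from Walley and Fine [16]. The simplest earlier proof of it that I know is the greedy construction of Shapley [13] and Edmonds [4] (see [11, Chap. 44]). One orders the frame suitably, defines masses as successive differences of the lower probability, evaluates them by telescoping, and then verifies every constraint by a second summation or an induction.

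The proof given here instead writes down three numbers and shows that a block of situations can always be split without violating a constraint. The opposite operation, merging, accounts for incremental updating and sparsity. The simplification is thus in the number of ingredients. The exactness step, taken alone, is about as long as the greedy argument, and I do not claim that it is shorter.

The tools have precedents. The statement of Lemma 1 is known in submodular theory as the aggregation of a base polyhedron (see [8]). The proof given for it follows the extension step of the Hahn–Banach theorem and is close in spirit to Frank's separation theorem [6]. Encoding lower and upper bounds by one function with an extra point is the device that relates generalized polymatroids to base polyhedra [7]. Postponing normalization is familiar from Smets [14]. The contribution of this paper is to organize Chrisman's results around these ideas.

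Section 2 fixes terminology, and Section 3 identifies the four items with a merged prior. Section 4 proves the main theorem. Section 5 treats Möbius transforms and sparsity, Section 6 works an example, and Section 7 concludes.

## 2. Lower Probability

We use the setting of [1]. The frame $\Omega$ is finite, and $B^c$ denotes $\Omega-B$. A *lower probability* is a function $\underline P:2^\Omega\to[0,1]$ with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$. It is required to be super-additive on disjoint sets, and its conjugate $\overline P(B)=1-\underline P(B^c)$ is required to be sub-additive on disjoint sets. Both functions are then monotone, and $\underline P\le\overline P$.

For disjoint sets $S$ and $T$,

$$\underline P(S\cup T)\;\le\;\underline P(S)+\overline P(T)\;\le\;\overline P(S\cup T).\tag{1}$$

This only restates the two requirements. With $R=(S\cup T)^c$, the left inequality says $\overline P(R\cup T)\le\overline P(R)+\overline P(T)$, and the right one says $\underline P(R\cup S)\ge\underline P(R)+\underline P(S)$.

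A lower probability is *2-monotone* if for all $B,C\subseteq\Omega$

$$\underline P(B)+\underline P(C)\le\underline P(B\cup C)+\underline P(B\cap C).$$

A probability distribution $P$ is *consistent* if $P(B)\ge\underline P(B)$ for every $B$, or equivalently $P(B)\le\overline P(B)$ for every $B$. We also use distributions on a partition of $\Omega$, which assign masses only to its blocks. Such a distribution is called consistent if $P(B)\ge\underline P(B)$ whenever $B$ is a union of blocks.

## 3. Incremental Conditioning

After evidence $E$ is observed, the quantity of interest is

$$\underline P(A|E)=\inf\{P(A|E): P\text{ consistent on }\Omega,\ P(E)>0\}.\tag{2}$$

Call the distributions in (2) *admissible*. When $\overline P(E)=0$ there are none, and (2) is left undefined. Without 2-monotonicity there may be none in other cases too, and a lower bound on (2) then holds vacuously.

Chrisman's four items are the scalars $\underline P(E)$ and $\overline P(E)$ and the results of *strong* and *Dempster* conditioning:

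$$\underline P(B\|_*E)=\frac{\underline P(B\cap E)}{\underline P(E)},\qquad \overline P(B\|^*E)=\frac{\overline P(B\cap E)}{\overline P(E)}.\tag{3}$$

Each is undefined when its denominator is zero. We write $\underline P(B\|^*E)=1-\overline P(B^c\|^*E)$.

Let $\Pi_E$ be the partition whose blocks are the single points of $E$ and, if it is non-empty, the set $E^c$. The unions of its blocks, called *$\Pi_E$-sets*, are the subsets of $E$ and their complements.

**Theorem 1.** *Let $\underline P$ be a lower probability on a finite frame. For each $E$, the four items determine, and are determined by, the restriction of $\underline P$ to the $\Pi_E$-sets. Further evidence $F$ is incorporated by restricting again, to the $\Pi_{E\cap F}$-sets. The outcome of a sequence of updates therefore depends only on the intersection of the evidence.*

**Proof.** By conjugacy, the restriction amounts to the values of $\underline P$ and $\overline P$ on subsets of $E$. These values give the four items by (3). Conversely,

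$$\underline P(B\cap E)=\underline P(B\|_*E)\,\underline P(E),\qquad \overline P(B\cap E)=\overline P(B\|^*E)\,\overline P(E),\tag{4}$$

where a product is read as zero if its scalar is zero, as monotonicity permits. Finally, every $\Pi_{E\cap F}$-set is a $\Pi_E$-set. ∎

Chrisman's update formulas express this restriction in normalized form. Let $g$ be $\underline P$ or $\overline P$, and let $g(\cdot\|E)$ be the matching rule in (3). Taking $B=F$ and $B=A\cap F$ in (4) gives

$$g(E\cap F)=g(F\|E)\,g(E),\qquad g(A\|E\cap F)=\frac{g(A\cap F\|E)}{g(F\|E)}.$$

Both sides of the second formula are defined exactly when $g(E\cap F)>0$.

## 4. Bounds from Three Blocks

Merging blocks clearly preserves the consistency of a distribution. The following lemma goes in the other direction. It is the only place where the 2-monotone inequality is used.

**Lemma 1.** *If $\underline P$ is a 2-monotone lower probability on a finite frame $\Omega$, then every consistent distribution on a partition extends to a consistent distribution on $\Omega$.*

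**Proof.** It suffices to split one block $Z$ into two parts $X$ and $Y$, since this can be repeated. The new unions of blocks are $B\cup X$ and $C\cup Y$, where $B$ and $C$ are unions of blocks other than $Z$. Consistency therefore asks that $X$ and $Y$ receive at least

$$x=\max_B\,[\underline P(B\cup X)-P(B)],\qquad y=\max_C\,[\underline P(C\cup Y)-P(C)].$$

Taking $B=C=\emptyset$ shows that $x,y\ge0$. For maximizing $B$ and $C$, 2-monotonicity and then consistency give

$$\begin{aligned}x+y&\le\underline P(B\cup C\cup Z)+\underline P(B\cap C)-P(B)-P(C)\\&\le P(B\cup C\cup Z)+P(B\cap C)-P(B)-P(C)\;=\;P(Z).\end{aligned}$$

So give $x$ to $X$ and the rest of $P(Z)$ to $Y$. ∎

We can now prove the main theorem.

**Theorem 2 (Chrisman [1]).** *Let $\underline P$ be a lower probability on a finite frame $\Omega$, and let $A,E\subseteq\Omega$ with $\overline P(E)>0$. If $\underline P(E)>0$, then*

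$$\underline P(A|E)\ge\frac{\underline P(A\|_*E)\,\underline P(E)}{\underline P(A\|_*E)\,\underline P(E)+\overline P(A^c\|^*E)\,\overline P(E)}.\tag{5}$$

*If $\underline P(E)=0$, then*

$$\underline P(A|E)\ge\begin{cases}1&\text{if }\underline P(A\|^*E)=1,\\0&\text{if }\underline P(A\|^*E)<1.\end{cases}\tag{6}$$

*If $\underline P$ is 2-monotone, then equality holds in both cases, and the infimum in (2) is attained.*

**Proof.** Put $S=A\cap E$ and $T=A^c\cap E$, and let

$$a=\underline P(S),\qquad b=\overline P(T),\qquad \beta=\frac{a}{a+b},$$

with $0/0$ read as $1$. The right side of (5) is $\beta$ by (4), and its denominator is positive by (1). The right side of (6) is also $\beta$, since in that case $a=0$ and $\underline P(A\|^*E)=1-b/\overline P(E)$.

*The bound.* An admissible $P$ has $P(S)\ge a$ and $P(T)\le b$. If $b=0$, then $P(A|E)=1=\beta$. If $b>0$, adding $aP(S)$ to both ends of $aP(T)\le ab\le bP(S)$ gives $aP(E)\le(a+b)P(S)$, so $P(A|E)\ge\beta$.

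*Exactness.* Give the blocks $S$, $T$, $E^c$ the masses

$$a,\qquad b,\qquad 1-a-b.$$

Each mass lies between the lower and upper probability of its block; for the third, this is (1). In particular, an empty block gets mass zero and can be dropped. With at most three blocks, every union other than $\emptyset$ and $\Omega$ is a block or the complement of a block. The distribution is therefore consistent.

If $\underline P$ is 2-monotone, Lemma 1 extends it to a consistent $P$ on $\Omega$. When $a+b>0$, this $P$ is admissible and $P(A|E)=\beta$. When $a+b=0$, we have seen that every admissible distribution gives $\beta$. One exists, because the same construction with $A=\emptyset$ gives $P(E)=\overline P(E)>0$. ∎

Theorem 2 concerns one event at a time. Lemma 1 also shows that the representation loses nothing else.

**Corollary 1.** *If $\underline P$ is a 2-monotone lower probability on a finite frame and $\overline P(E)>0$, then the four items for $E$ determine the entire set $\{P(\cdot|E):P\text{ admissible}\}$.*

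**Proof.** The posterior $P(\cdot|E)$ depends only on the masses that $P$ gives to the blocks of $\Pi_E$. By Lemma 1, the mass assignments arising from consistent $P$ are exactly the consistent distributions on $\Pi_E$. By Theorem 1, these are determined by the four items. ∎

## 5. Möbius Transforms and Sparsity

The main theorem does not depend on this section, which shows that merging also explains why Chrisman's representation stays sparse.

The *Möbius transform* of $\underline P$ is the unique function $m$, possibly negative on some sets, such that $\underline P(B)=\sum_{D\subseteq B}m(D)$ for all $B$. Sets of non-zero mass are called *focal elements*. Let $D_E$ be the smallest $\Pi_E$-set containing $D$. It equals $D$ if $D\subseteq E$, and $D\cup E^c$ otherwise. Define $m_E$ by moving each mass $m(D)$ to $D_E$.

**Theorem 3.** *Let $\underline P$ be a lower probability on a finite frame. Then $\underline P(B)=\sum_{C\subseteq B}m_E(C)$ for every $\Pi_E$-set $B$. Moreover, $m_{E\cap F}$ results from moving each mass $m_E(C)$ to $C_{E\cap F}$, so an update never increases the number of focal elements.*

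**Proof.** A $\Pi_E$-set contains $D$ exactly when it contains $D_E$. This gives the first claim. Applied to the $\Pi_{E\cap F}$-sets, it gives $(D_E)_{E\cap F}=D_{E\cap F}$, and hence the second. ∎

Thus the single list $m_E$ can replace the two lists and two scalars of [1]. Those two lists are given by the known rules for strong and Dempster conditioning ([12], [1, Section 5]). When defined, they can be read from

$$\underline P(A\|_*E)\,\underline P(E)=\sum_{D\subseteq A\cap E}m(D),$$

$$\underline P(A\|^*E)\,\overline P(E)=\underline P(A\cup E^c)-\underline P(E^c)=\sum_{\emptyset\ne D\cap E\subseteq A}m(D).$$

Up to scaling, the first rule keeps the focal elements inside $E$. The second intersects them with $E$ and drops the empty set. Applying either rule for $E$ and then for $F$ is the same as applying it for $E\cap F$, so these lists cannot grow either.

## 6. Example

The fossil example of [1] has the frame {mammal, bird, reptile, fish} and the Möbius assignments

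$$m(\{\text{mammal}\})=0.03,\qquad m(\{\text{fish}\})=0.50,$$
$$m(\{\text{reptile, fish}\})=0.46,\qquad m(\{\text{bird, reptile}\})=0.01.$$

One observation excludes fish and another excludes reptiles. Chrisman reports that updating the bounds alone gives mammal a lower probability of $0.19$ or $0.62$, depending on the order.

Merging, in either order, produces the block $Z=\{\text{reptile, fish}\}$ and the list

$$m_E(\{\text{mammal}\})=0.03,\qquad m_E(Z)=0.96,\qquad m_E(\{\text{bird}\}\cup Z)=0.01.$$

For $A=\{\text{mammal}\}$ we obtain $a=0.03$ and $b=0.01$, so $\beta=0.75$. The three blocks receive the masses $0.03$, $0.01$ and $0.96$. When $Z$ is split, reptile needs $x=0$ and fish needs $y=0.50$. Lemma 1 returns the distribution $\langle0.03,\,0.01,\,0,\,0.96\rangle$, which attains the bound.

## 7. Conclusion

On a finite frame, Chrisman's representation is the prior restricted to a coarser partition. This explains why its updates commute and why they never increase the number of focal elements.

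His bound is the answer to the conditioning problem on three blocks, where the axioms of lower probability already supply an extremal distribution. The role of 2-monotonicity is to guarantee that a block holds enough mass for the demands of both its parts. That one inequality gives exactness, and it also shows that for a 2-monotone prior the representation retains the whole set of posteriors.
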